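# Finite termination of local dynamic optimization with guaranteed path feasibility: a counting proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic optimization; Path constraints; Semi-infinite programs; Adaptive discretization; Finite termination

## Abstract

A short proof is given for the theorem of Fu, Faust, Chachuat, and Mitsos (2015) that their algorithm for path-constrained dynamic programs stops after finitely many iterations at a feasible, approximate KKT point. The setting is theirs: continuously differentiable data, with states and finitely many decision variables in compact sets. The assumptions are: (i) the program has a Slater point; and (ii) the local solver returns a KKT point of every feasible subproblem. The original assumptions that the multipliers are uniformly bounded and that the Slater point is an approximate KKT point are not needed. The proof takes no limits or subsequences. It counts the two kinds of update that the algorithm makes, which also gives an explicit iteration bound. An analytical case study shows that the bound is attained in the worst case over admissible problems and solvers.

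## 1. Introduction

In dynamic optimization, the objective and the constraints are evaluated along the solution of a differential equation. A path constraint must hold at every instant of the time horizon, while a nonlinear programming (NLP) solver can impose it at finitely many instants only. Once the controls are parameterized, such a problem is a semi-infinite program (SIP) indexed by time.

The classical method of Blankenship and Falk (1976) solves an SIP by repeatedly adding a most violated constraint. Chen and Vassiliadis (2005) use a scheme of this type for path constraints and obtain finite termination up to a small violation. Mitsos (2011) obtains exactly feasible points of an SIP by also restricting the right-hand side of the discretized constraints. Fu, Faust, Chachuat, and Mitsos (2015) combine this restriction with local dynamic optimization. Their Theorem 1 asserts finite termination at a feasible approximate KKT point. It assumes a Slater point that is itself an approximate KKT point, a solver that returns KKT points, and uniformly bounded multipliers.

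The proof by Fu et al. treats three outcomes of an iteration separately. Infeasible subproblems are excluded by the Slater point. Repeated failure of the stopping test is excluded through an accumulation point of controls, multipliers and active times, in the manner of Floudas and Stein (2007). Repeated violation of the path constraint is excluded through a second convergent subsequence and a uniform continuity argument. No shorter proof of this theorem is known to the author.

Convergent subsequences also underlie later analyses of related SIP methods (Harwood, Papageorgiou, & Trespalacios, 2019, Lemma 2; Schmid & Poursanidis, 2021, Corollary 3.6). Closest to the present argument are the Lipschitz covering bounds of Mutapcic and Boyd (2009, Section 5.2), in the decision space, and of Turan, Jäschke, and Kannan (2023, Theorem 6), in the index set. Those bounds concern feasibility up to a fixed tolerance, and involve neither a varying restriction nor a KKT test.

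This article proves the theorem of Fu et al. in two short steps, assuming only a Slater point and a solver that returns KKT points. The main observation is that *the stopping test holds automatically once the restriction parameter is at most the activity tolerance*. The first two outcomes then merge into one, and the restriction parameter has a lower bound that is known in advance. The third outcome is settled by counting subintervals of the horizon. The use of the Slater point comes from Mitsos (2011) and Fu et al. (2015), and the count of subintervals is the one-dimensional form of the covering idea cited above. The contribution is the removal of the limit argument for the multipliers, and the resulting direct proof and iteration bound.

Section 2 states the problem. Section 3 recalls the algorithm and proves the theorem. Section 4 shows that the iteration bound can be attained and discusses the tuning parameters. Section 5 concludes.

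## 2. Problem statement

The problem class of Fu et al. (2015) is

$$
\begin{aligned}
\min_{u\in U}\quad & S(x(t_f,u))\\
\text{s.t.}\quad & g(x(t,u),u)\le 0, &&\forall t\in T,\\
& \dot x(t,u)=f(x(t,u),u), &&\forall t\in T,\\
& x(t_0,u)=x_0(u),
\end{aligned}
\tag{PCDP}
$$

where $T:=[t_0,t_f]$ with $t_0<t_f$. The sets $U\subset\mathbb R^n$ and $X\subset\mathbb R^{n_x}$ are nonempty and compact, and the state satisfies $x(t,u)\in X$ for all $(t,u)\in T\times U$. The functions $S$, $g$, $f$ and $x_0$ are continuously differentiable. Convexity is not required. For brevity, write

$$J(u):=S(x(t_f,u)),\qquad G(t,u):=g(x(t,u),u).$$

Fix tolerances $\epsilon_{\rm stat},\epsilon_{\rm act}>0$. A point $u\in U$ is a *feasible $\epsilon_{\rm stat}$-approximate KKT point with $\epsilon_{\rm act}$-active indices* if $G(t,u)\le0$ for all $t\in T$, and there are times $t_1,\dots,t_n\in T$ and multipliers $\lambda_1,\dots,\lambda_n\ge0$ such that

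$$
\begin{gathered}
\Big\|\nabla J(u)+\sum_{i=1}^n\lambda_i\nabla_uG(t_i,u)\Big\|\le\epsilon_{\rm stat},\\
\lambda_iG(t_i,u)\in[-\lambda_i\epsilon_{\rm act},0],\quad i=1,\dots,n.
\end{gathered}
\tag{1}
$$

The aim is to show that the algorithm below finds such a point in finitely many iterations.

## 3. Algorithm description and analysis

This section first introduces the feasibility subproblem, along with the only estimate on the dynamics that is needed. The algorithm and the assumptions are then stated, and finite termination is proved.

### 3.1. Feasibility subproblem

A control $u\in U$ is feasible in (PCDP) exactly when the value

$$g^{\max}(u):=\max_{t\in T}G(t,u)\tag{LLP}$$

is nonpositive. Let $t^{\max}(u)$ denote any maximizer.

The function $\nabla_xg^{\top}f$ is continuous on the compact set $X\times U$, so its absolute value is bounded there by some $L>0$. By the chain rule, $\partial G/\partial t$ is this function evaluated at $(x(t,u),u)$. Therefore

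$$|G(t,u)-G(s,u)|\le L|t-s|,\qquad\forall s,t\in T,\ \forall u\in U.\tag{2}$$

The algorithm does not need to know $L$.

### 3.2. Finite termination of the local optimization algorithm with guaranteed feasibility

At iteration $k$, the path constraint is imposed on a finite set $T^k\subset T$ with a restriction parameter $\epsilon_g^k>0$:

$$\min_{u\in U}\ J(u)\quad\text{s.t.}\quad G(t,u)\le-\epsilon_g^k,\quad\forall t\in T^k.\tag{APCDP$^k$}$$

**Algorithm 1** (Fu et al., 2015).

**Input:** a finite, possibly empty, set $T^0\subset T$; $\epsilon_g^0>0$; $r>1$; $\epsilon_{\rm stat},\epsilon_{\rm act}>0$.

**Repeat** for $k=0,1,2,\dots$:

- Apply the local solver to (APCDP$^k$).
- **If** (APCDP$^k$) is infeasible (Case I), set $\epsilon_g^{k+1}\leftarrow\epsilon_g^k/r$ and $T^{k+1}\leftarrow T^k$.
- **Else** obtain $u^k$, with times $t_i^k$ and multipliers $\lambda_i^k$, $i=1,\dots,n$, and solve (LLP) globally at $u^k$.
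  - **If** $g^{\max}(u^k)\le0$ (Case II), test (1) with $u^k$, $t_i^k$, $\lambda_i^k$. If the test holds, **terminate** and return $u^k$. If not, set $\epsilon_g^{k+1}\leftarrow\epsilon_g^k/r$ and $T^{k+1}\leftarrow T^k$.
  - **Else** (Case III), set $\epsilon_g^{k+1}\leftarrow\epsilon_g^k$ and $T^{k+1}\leftarrow T^k\cup\{t^{\max}(u^k)\}$.

The first assumption keeps only the Slater condition from Assumption 1 of Fu et al.

**Assumption 1.** There are $u^s\in U$ and $\epsilon^s\in(0,\epsilon_{\rm act}]$ such that $G(t,u^s)\le-\epsilon^s$ for all $t\in T$.

Every Slater point qualifies, because $\epsilon^s$ can be decreased. The second assumption is their Assumption 2, with the KKT conditions written out as in their Eq. (6).

**Assumption 2.** Whenever (APCDP$^k$) is feasible, the local solver returns a KKT point of it. That is, it returns $u^k\in U$, with $t_i^k\in T$ and $\lambda_i^k\ge0$, such that

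$$G(t,u^k)\le-\epsilon_g^k,\quad\forall t\in T^k,\tag{3}$$

$$\nabla J(u^k)+\sum_{i=1}^n\lambda_i^k\nabla_uG(t_i^k,u^k)=0,\tag{4}$$

$$\lambda_i^kG(t_i^k,u^k)=-\lambda_i^k\epsilon_g^k,\quad i=1,\dots,n.\tag{5}$$

**Remark 1.** Two conventions are inherited from Fu et al. First, exactly $n$ constraint gradients are listed, with zero multipliers as padding. The proof below works for any number of them. Second, neither (1) nor (4) contains multipliers for the set $U$. If these are wanted, the same normal-cone term should be added to both formulas, and the proof is unchanged.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $r>1$, any $\epsilon_g^0>0$ and any finite $T^0\subset T$, Algorithm 1 terminates and returns a feasible $\epsilon_{\rm stat}$-approximate KKT point of (PCDP) with $\epsilon_{\rm act}$-active indices. It takes at most $m+N+1$ iterations, where $m$ is the least nonnegative integer with $\epsilon_g^0/r^m\le\epsilon^s$, and*

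$$\epsilon_g^{\min}:=\epsilon_g^0/r^m,\qquad N:=\big\lceil L(t_f-t_0)/\epsilon_g^{\min}\big\rceil .$$

**Proof.** An iteration that does not terminate either reduces the restriction parameter or adds a time point. We count each kind.

*At most $m$ reductions:* Consider an iteration $k$ preceded by exactly $m$ reductions, so that $\epsilon_g^k=\epsilon_g^{\min}\le\epsilon^s\le\epsilon_{\rm act}$. Then $u^s$ is feasible in (APCDP$^k$), which rules out Case I. By (4), the norm in (1) is zero. By (5), $\lambda_i^kG(t_i^k,u^k)=-\lambda_i^k\epsilon_g^k\in[-\lambda_i^k\epsilon_{\rm act},0]$. Thus (1) holds, and Case II can only end in termination. Hence no further reduction occurs, and $\epsilon_g^k\ge\epsilon_g^{\min}$ throughout the run.

*At most $N$ added points:* Divide $T$ into $N$ closed intervals of equal length, which is at most $\epsilon_g^{\min}/L$. Consider an iteration $k$ in Case III. If an interval contains a point $s\in T^k$, then (2) and (3) give, for every $t$ in that interval,

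$$G(t,u^k)\le G(s,u^k)+L|t-s|\le-\epsilon_g^k+\epsilon_g^{\min}\le0.$$

The added point satisfies $G(t^{\max}(u^k),u^k)>0$, so it lies in an interval that contains no point of $T^k$. Points are never removed, so this happens at most $N$ times.

The algorithm therefore terminates within $m+N+1$ iterations. It terminates only when $g^{\max}(u^k)\le0$ and (1) holds, so the returned point has the stated properties. □

**Remark 2.** Assumptions 1 and 2 are among the hypotheses of Theorem 1 in Fu et al. (2015), so that theorem follows in full. Their Assumption 3, the uniform bound on the multipliers, becomes a consequence for each run, since a run generates only finitely many multipliers. Both subsequence extractions of the original proof are avoided, as is any appeal to continuity of the states or their sensitivities in $u$. Compactness is used only to obtain $L$.

**Remark 3.** Case III uses only the fact that the added point violates the path constraint. Theorem 1 thus remains true if any violating time is added in place of a maximizer. A global solution of (LLP) is needed only to certify feasibility in Case II.

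## 4. Analytical case study

This section examines the iteration bound. It is not needed for the proof of Theorem 1.

### 4.1. Verification that the bound is attained

Fix $r>1$ and integers $m\ge0$ and $N\ge2$. Put $L:=N/(N-1)$ and define

$$\psi(z):=L\max\big\{0,\min\{1,\,2Nz,\,2N(1-z)\}\big\},\qquad \varphi(z):=-1+\int_{|z|}^{\infty}\psi(w)\,dw .$$

Since $\psi$ is continuous and $\psi(0)=0$, the function $\varphi$ is continuously differentiable. It satisfies $|\varphi'|\le L$ and $\varphi\ge-1$, with $\varphi(z)=-1$ for $|z|\ge1$. Its only maximizer is $0$, where

$$\varphi(0)=-1+L\Big(1-\frac1{2N}\Big)=\frac1{2(N-1)}>0 .$$

Consider (PCDP) with

$$T=X=[0,N-1],\quad U=[-1,N+1],\quad f\equiv1,\quad x_0\equiv0,\quad S\equiv0,\quad g(x,u)=\varphi(x-u),$$

so that $G(t,u)=\varphi(t-u)$. Take $T^0=\emptyset$, $\epsilon_g^0=r^m$, $\epsilon_{\rm act}=1$ and any $\epsilon_{\rm stat}>0$. Assumption 1 holds with $u^s=N$ and $\epsilon^s=1$. Then $\epsilon_g^{\min}=1$, and the constants of Theorem 1 are the chosen $m$ and $N$.

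Every feasible point of a subproblem is a global minimizer and a KKT point with zero multipliers. Moreover, $u=N$ is feasible whenever any point is. Assumption 2 is therefore met by the solver that returns the smallest feasible element of $\{0,1,\dots,N\}$. The run proceeds as follows.

1. The first iteration gives $u=0$ and adds $t=0$.
2. The next $m$ iterations have $\epsilon_g^k>1$. They fall in Case I, because $\varphi\ge-1$.
3. For $j=1,\dots,N-1$ in turn, the discretization is $\{0,\dots,j-1\}$, the solver gives $u=j$, and $t=j$ is added.
4. The last iteration gives $u=N$ and terminates.

The total is $1+m+(N-1)+1=m+N+1$ iterations. The bound therefore cannot be lowered in general under Assumptions 1 and 2. The example is deliberately degenerate and does not indicate typical performance.

### 4.2. Effect of the tuning parameters on the bound

The definitions in Theorem 1 give

$$m=\max\big\{0,\lceil\log_r(\epsilon_g^0/\epsilon^s)\rceil\big\},\qquad N\le\Big\lceil L(t_f-t_0)\max\Big\{\frac1{\epsilon_g^0},\frac r{\epsilon^s}\Big\}\Big\rceil .$$

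A large $\epsilon_g^0$, or an $r$ close to one, allows many reductions. A small $\epsilon_g^0$, or a large $r$, allows many added points. If $T^0$ already meets $q$ of the $N$ intervals in the proof, at most $N-q$ points are added. Although these are only upper bounds, they agree qualitatively with the trade-offs reported by Fu et al. (2015, Section 4.2).

## 5. Conclusions and future work

Given a Slater point and a solver that returns KKT points of feasible subproblems, finite termination of the algorithm of Fu et al. (2015) follows from two counts. The restriction parameter is reduced at most $m$ times, and at most $N$ time points are added. No bound on the multipliers and no optimality property of the Slater point are required.

The assumption on the solver remains substantial, since a local method can miss the feasible set of a nonconvex subproblem. It would be useful to relax it. It would also be useful to find conditions on the problem under which far fewer than $N$ points are added.
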